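\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\begin{document}
\title{Shannon Bounds on Lossy Gray-Wyner Networks via Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The lossy Gray-Wyner network is considered for a pair of real sources under mean-squared error. The known Shannon bounds, due to Sula and Gastpar, can be as far apart as the divergence of the source from a Gaussian law, which is unbounded. For every source with finite variances, inner and outer bounds on the whole rate region are derived whose gap in the common rate is at most two bits plus the divergence from the much larger class of totally positive laws. In these bounds the coefficient of the divergence cannot be lowered. The region of every totally positive source with finite variances is thereby determined to within two bits. This covers any finite-variance signal observed through two independent log-concave noises. For unit-variance sources with finite differential entropy, a second pair of bounds is given that lies inside the known pair and is exact for Gaussian sources.
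\end{abstract}

\section{Introduction}
In the network of Gray and Wyner \cite{GW}, one encoder describes a pair $(X,Y)$ to two decoders over a common link and two private links. The rate region has a single-letter formula, but its auxiliary random variable is hard to optimize. For Gaussian pairs, parts of the region were found in \cite{XLC,VAR}, the trade-off between common rate and private sum-rate in \cite{SGgauss}, and the whole region in \cite{Yu}. For general sources under mean-squared error, the best explicit bounds that we know are those of Sula and Gastpar \cite{SG}, also given in \cite[Theorem~7]{GS}. Their gap is governed by the divergence of the source from a Gaussian law, and for a discrete source the lower bound is zero. Distribution-free gaps are known for point-to-point coding \cite{Ziv,ZF} and for successive refinement \cite{LB}. Closest in spirit to our work, Li and El Gamal \cite{LE} showed that Wyner's common information of a jointly log-concave pair exceeds its mutual information by at most 24 bits.

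This paper contributes the following.
\begin{itemize}
\item For every source with finite variances and all positive distortions, we locate the whole region to within $\kappa$ plus two bits of common rate. Here $\kappa$ is always finite, and it is at most the divergence of the source from \emph{any} totally positive or Gaussian law. The coefficient of $\kappa$ in this bound is optimal.
\item For unit-variance sources with finite entropy, we tighten both bounds of \cite{SG} without losing an additive constant.
\item For totally positive sources $\kappa=0$, so the gap is two bits. On this class both bounds of \cite{SG} can be off by arbitrarily large amounts. If the source also has a positive continuous density and finite entropy, we find part of the trade-off exactly in the limit of small distortion.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prob} sets up the problem and recalls the earlier bounds. Section~\ref{sec:tools} collects bounds on the rate-distortion function and two lemmas on total positivity. Section~\ref{sec:main} states the main results. Sections~\ref{sec:tp} and~\ref{sec:add} treat totally positive sources and additive ``channel'' sources. The longer proofs are in the appendices.

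\section{Problem Statement}\label{sec:prob}
The source is an i.i.d.\ sequence of real pairs $(X,Y)$ with law $P$. Logarithms are natural, so two bits equal $\log 4$. Unless stated otherwise, the variances are finite and distortion is mean-squared error. Fix distortions $\Delta_x,\Delta_y>0$. By \cite[Theorems 6--8]{GW}, the set $\mathcal R$ of achievable triples $(R_c,R_x,R_y)$ is convex, and it is the closure of the set of triples with
\begin{gather*}
R_c\ge I(X,Y;W),\\
R_x\ge R_{X|W}(\Delta_x),\qquad R_y\ge R_{Y|W}(\Delta_y)
\end{gather*}
for some $W$. Here $R_{X|W}(\Delta)$ is the infimum of $I(X;\hat X|W)$ subject to $\E(X-\hat X)^2\le\Delta$. Every triple in $\mathcal R$ obeys the cut-set bounds
\begin{gather}
R_c+R_x\ge R_X(\Delta_x),\qquad R_c+R_y\ge R_Y(\Delta_y),\nonumber\\
R_c+R_x+R_y\ge R_{X,Y}(\Delta_x,\Delta_y),\label{eq:cut}
\end{gather}
where the right-hand sides are the marginal and joint rate-distortion functions.

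For $\Delta_x=\Delta_y=\Delta$ and $R_p>0$, the trade-off studied in \cite{SG} is
\begin{equation}\label{eq:Rc}
R_c(R_p)=\inf_{W:\,R_{X|W}(\Delta)+R_{Y|W}(\Delta)\le R_p}I(X,Y;W).
\end{equation}
This function is finite and convex, hence continuous. It therefore equals the least common rate of a triple in $\mathcal R$ with $R_x+R_y\le R_p$.

Write $N(X)=e^{2h(X)}/(2\pi e)$, $N(X|W)=e^{2h(X|W)}/(2\pi e)$ and $N(X,Y)=e^{h(X,Y)}/(2\pi e)$, and put
\[
\delta=\Delta e^{R_p},\qquad
\psi(t)=\begin{cases}t(2\delta-t),&0<t\le\delta,\\ \delta^2,&t\ge\delta.\end{cases}
\]
For unit variances, correlation $\rho\in[0,1)$ and $\delta\le1$, the main theorem of \cite{SG} reads
\begin{equation}\label{eq:SG}
\frac12\log^+\frac{N^2(X,Y)}{\psi(1-\rho)}\le R_c(R_p)\le\frac12\log\frac{1-\rho^2}{\psi(1-\rho)}.
\end{equation}
When the left side is positive, the gap equals $D_G$, the divergence of $P$ from the Gaussian law with the same mean and covariance.

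\section{Rate-Distortion Bounds and Total Positivity}\label{sec:tools}
We use the conditional Shannon bounds \cite[Lemma~1]{SG},
\begin{equation}\label{eq:cond}
\frac12\log\frac{N(X|W)}{\Delta}\le R_{X|W}(\Delta)\le\frac12\log^+\frac{\E\Var(X|W)}{\Delta}.
\end{equation}
Far from the Gaussian case, it is better to measure entropy at the resolution of the distortion. Let $G_x\sim\mathcal N(0,\Delta_x)$ and $G_y\sim\mathcal N(0,\Delta_y)$ be independent of each other and of the source. Set $\tX=X+G_x$, $\tY=Y+G_y$ and
\begin{gather*}
I_x=I(X;\tX),\qquad I_y=I(Y;\tY),\\
I_{xy}=I(X,Y;\tX,\tY)=I_x+I_y-I(\tX;\tY).
\end{gather*}
These quantities are finite. Explicitly, $I_x=\frac12\log\frac{N(\tX)}{\Delta_x}$ and $I_{xy}=\frac12\log\frac{N^2(\tX,\tY)}{\Delta_x\Delta_y}$. The next lemma is the half-bit bound of Zamir and Feder \cite{ZF}, which builds on \cite{Ziv}.

\begin{lemma}\label{lem:half}
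We have $R_X(\Delta_x)\ge I_x-\frac12\log2$, likewise for $Y$, and $R_{X,Y}(\Delta_x,\Delta_y)\ge I_{xy}-\log2$.
\end{lemma}

A function $q\ge0$ on $\mathbb R^2$ is \emph{totally positive} (of order two, TP2) if
\[
q(x,y)\,q(x',y')\ge q(x,y')\,q(x',y)\quad\text{for }x\le x',\ y\le y'.
\]
A law is TP2 if it has a TP2 density with respect to a product of two $\sigma$-finite measures. Discrete laws are thus allowed. A law is \emph{reflected} TP2 if it becomes TP2 under $y\mapsto-y$. Every nondegenerate Gaussian law is of one of these two kinds. We need two classical facts \cite{Karlin}:
\begin{itemize}
\item[(F1)] If $g$ is log-concave, then $g(x-t)$ is TP2 in $(x,t)$.
\item[(F2)] If $a$ and $b$ are TP2 and $\mu$ is $\sigma$-finite, then $\int a(x,t)b(t,y)\,\mu(dt)$ is TP2, provided it is finite.
\end{itemize}

Let $\mathcal T$ be the set of positive continuous probability densities $q$ on $\mathbb R^2$ such that $q(x,y)$ or $q(x,-y)$ is TP2. Define
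\begin{equation}\label{eq:kappa}
\kappa=\inf_{q\in\mathcal T}D(p_{\tX,\tY}\,\|\,q).
\end{equation}
Let $Q$ be any TP2 or reflected TP2 law. By (F1) and (F2), adding the noise $(G_x,G_y)$ to $Q$ yields a density in $\mathcal T$. The product $p_{\tX}p_{\tY}$ also lies in $\mathcal T$. Using data processing for the first inequality, we get
\begin{equation}\label{eq:kb}
\kappa\le D(P\|Q),\qquad \kappa\le I(\tX;\tY)<\infty .
\end{equation}
In particular $\kappa\le D_G$.

Our main tool is a single change of variable that brings all members of a monotone likelihood ratio family to unit scale. Its derivative is the maximized likelihood, familiar from Shtarkov's work on universal coding \cite{Sht}.

\begin{lemma}\label{lem:coord}
Let $(q_a)$ be a family of positive continuous probability densities on $\mathbb R$ such that the ratio of any two is monotone. Put
\[
\sigma(y)=\sup_a q_a(y),\qquad s(y)=\int_0^y\sigma(t)\,dt .
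\]
Then $s$ is finite and strictly increasing. For every $a$, the image of $q_a$ under $s$ has a density $f_a$ such that:
\begin{enumerate}
\item $f_a\le1$, and every set $\{f_a>t\}$ is an interval;
\item for some $m_a$, a variable $V\sim f_a$ satisfies $\Pr[|V-m_a|>t]\le e^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

Adding uniform noise in this coordinate extracts nearly all of the mutual information of a pair, even if the pair is only close to $\mathcal T$.

\begin{lemma}\label{lem:W}
Let $(A,B)$ have density $p$, and let $q\in\mathcal T$ satisfy $D:=D(p\|q)<\infty$. There is a $W$ such that $A-B-W$ is a Markov chain and
\[
I(A;B|W)\le D+\log2,\quad I(B;W|A)\le 2D+\log8 .
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lem}. Prabhakaran and Prabhakaran \cite{PP} observed that such conditional mutual informations measure the slack in the lossless cut-set bounds.

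\section{Main Result}\label{sec:main}
Let $\mathcal P(u,v)$ be the set of nonnegative triples with
\begin{gather*}
R_c+R_x\ge I_x+u,\qquad R_c+R_y\ge I_y+u,\\
R_c+R_x+R_y\ge I_{xy}+v .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be any source with finite variances. Under mean-squared error, for all $\Delta_x,\Delta_y>0$,
\begin{align}
\mathcal R&\subseteq\mathcal P\big(-\tfrac12\log2,\,-\log2\big),\label{eq:outer}\\
\mathcal R&\supseteq\mathcal P\big(\kappa+\tfrac32\log2,\,\kappa+\log2\big).\label{eq:inner}
\end{align}
For $\Delta_x=\Delta_y=\Delta$ and every $R_p>0$,
\begin{equation}\label{eq:main}
L\le R_c(R_p)\le L+\kappa+\log4,
\end{equation}
where
\[
L=\frac12\log^+\max\Bigg\{\frac{N^2(\tX,\tY)}{4\delta^2},\ \frac{\sqrt{N(\tX)N(\tY)}}{2\delta}\Bigg\}.
\]
\end{theorem}
Appendices~\ref{app:lb} and~\ref{app:ub} contain the proof.

\begin{remark}
Any triple in the outer region enters the inner region once its common rate is raised by $\kappa+\log4$. The source need not have a density, and neither the variances nor the distortions need be equal.
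\end{remark}

We do not claim that the constant $\log4$ is optimal, but the coefficient of $\kappa$ is. The proof is in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:opt}
There are no constants $c\in[0,1)$ and $c'<\infty$ such that $R_c(R_p)\le L+c\kappa+c'$ for all finitely supported sources and all $\Delta,R_p>0$.
\end{theorem}

Because of the additive constant, \eqref{eq:main} alone is weaker than \eqref{eq:SG} for nearly Gaussian sources. The next theorem improves \eqref{eq:SG} for those sources too.

\begin{theorem}\label{thm:young}
Let $(X,Y)$ have unit variances, correlation $\rho\in[0,1)$ and finite differential entropy, and let $\delta\le1$. Put $S=(X+Y)/\sqrt2$, $T=(X-Y)/\sqrt2$ and $\tau=N(T)\le1-\rho$. Then
\begin{equation}\label{eq:young}
\frac12\log^+\frac{N^2(X,Y)}{\psi(\tau)}\le R_c(R_p)\le\frac12\log\frac{1-\rho^2}{\psi(1-\rho)}-\eta .
\end{equation}
Here $\eta\ge0$ is the divergence of
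\[
W_G=\Big(\sqrt{\tfrac1{k_1}-\tfrac1{1+\rho}}\,S+G_1,\ \sqrt{\tfrac1{k_2}-\tfrac1{1-\rho}}\,T+G_2\Big)
\]
from the Gaussian law with the same mean and covariance, where $k_2=\min\{\delta,1-\rho\}$, $k_1=2\delta-k_2$, and $G_1,G_2$ are independent standard Gaussian noises.
\end{theorem}
The proof, in Appendix~\ref{app:young}, rests on the sharp Young inequality.

\begin{remark}
Since $\psi$ is nondecreasing, \eqref{eq:young} implies \eqref{eq:SG}, and its two sides agree for Gaussian sources. Where positive, the lower bound is strictly better if $X-Y$ is not Gaussian and $\delta>\tau$. The upper bound is strictly better for every non-Gaussian source if $\delta<1-\rho$, and for non-Gaussian $X+Y$ if $\delta<1$. Indeed, characteristic functions show that $W_G$ is then not Gaussian. Together, Theorems~\ref{thm:main} and~\ref{thm:young} reduce the gap $D_G$ to at most
\[
\min\Big\{\kappa+\log4,\ \ D_G-\eta-\frac12\log\frac{\psi(1-\rho)}{\psi(\tau)}\Big\}.
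\]
\end{remark}

Bounds beyond the quadratic case are asked for in \cite[Section~VIII]{GS}. Our argument gives the following, as shown in Appendix~\ref{app:convex}.

\begin{corollary}\label{cor:convex}
Let the distortion measures be $d_x(x-\hat x)$ and $d_y(y-\hat y)$, where $d_x,d_y$ are finite, even, convex, zero at the origin and not identically zero. Assume $\E d_x(X),\E d_y(Y)<\infty$ in place of finite variances. Give $G_x$ the density proportional to $e^{-\lambda d_x}$ for which $\E d_x(G_x)=\Delta_x$, and likewise for $G_y$. Then \eqref{eq:kb} and \eqref{eq:inner} hold, and $\mathcal R\subseteq\mathcal P(-\log2,-\log4)$. The gap in the common rate is thus at most $\kappa$ plus three bits.
\end{corollary}

\section{Totally Positive Source}\label{sec:tp}
Taking $Q=P$ in \eqref{eq:kb} gives $\kappa=0$, and hence the following.

\begin{corollary}\label{cor:tp}
Let $P$ be TP2 or reflected TP2, with finite variances. Every triple in the outer region \eqref{eq:outer} becomes achievable with two more bits of common rate, and $L\le R_c(R_p)\le L+\log4$.
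\end{corollary}

The class contains all binary pairs and all images of nondegenerate Gaussian pairs under strictly increasing maps of the coordinates. By (F2), it also contains any two conditionally independent observations of a real parameter through TP2 channels, whatever the prior. Two Poisson counts with a common random intensity are an example.

\begin{remark}\label{rem:mix}
If $P$ is a mixture of $k$ laws, each TP2 or reflected TP2, then Theorem~\ref{thm:main} holds with $\log k$ in place of $\kappa$; see Appendix~\ref{app:ub}. This applies to every mixture of $k$ nondegenerate Gaussian laws.
\end{remark}

At small distortion, the gap closes on part of the curve. Let $C(X;Y)$ denote Wyner's common information, the infimum of $I(X,Y;W)$ over Markov chains $X-W-Y$.

\begin{theorem}\label{thm:wyner}
Let $(X,Y)$ have a density in $\mathcal T$, finite variances and finite differential entropy. Then
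\begin{equation}\label{eq:wyner}
C(X;Y)\le I(X;Y)+\log(54e).
\end{equation}
Moreover, for fixed $0<\delta\le\sqrt{N(X|Y)N(Y|X)}/(54e)$ and $R_p=\log(\delta/\Delta)$,
\begin{equation}\label{eq:hr}
\lim_{\Delta\to0}R_c(R_p)=\frac12\log\frac{N^2(X,Y)}{\delta^2}.
\end{equation}
\end{theorem}
The constant in \eqref{eq:wyner} is below $7.2$ bits. The proof, in Appendix~\ref{app:wyner}, applies a one-dimensional form of the randomly shifted dyadic decomposition of \cite{LE} in the coordinate of Lemma~\ref{lem:coord}. The role of $C(X;Y)$ at small distortion goes back to \cite{XLC,VAR}.

\section{Additive Log-Concave ``Channel'' Source}\label{sec:add}
Consider the model
\begin{equation}\label{eq:add}
X=\theta+Z_x,\qquad Y=\theta+Z_y,
\end{equation}
where $\theta,Z_x,Z_y$ are independent and have finite variances.

\begin{corollary}\label{cor:add}
For the source \eqref{eq:add} and any log-concave densities $g_x,g_y$,
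\[
\kappa\le D(P_{Z_x}\|g_x)+D(P_{Z_y}\|g_y),
\]
whatever the law of $\theta$. If both noises have log-concave densities, the bounds of Theorem~\ref{thm:main} are two bits apart.
\end{corollary}
\begin{proof}
The density $\int g_x(x-t)g_y(y-t)P_\theta(dt)$ is TP2 by (F1) and (F2). Use it as $Q$ in \eqref{eq:kb} and apply data processing.
\end{proof}

The additive Gaussian model of \cite[Section~VI]{SG}, with $\sigma_\theta^2\le\rho<1$, takes the form \eqref{eq:add} once the common part of the noises is absorbed into $\theta$. There the trade-off is computed for $\delta\le1-\sigma_\theta^2$ and left open for larger $\delta$. Corollary~\ref{cor:add} determines it to within two bits for all $\delta$, though not exactly.

This model also shows how large the improvement can be. Let $\theta_0$ be uniform on $M$ fixed points, with unit variance. Take $\theta=\sqrt{1-\epsilon^2}\,\theta_0$, $Z_x,Z_y\sim\mathcal N(0,\epsilon^2)$ and $\Delta=\epsilon$. Fix $R_p$ and let $\epsilon\to0$. Then $1-\rho=\epsilon^2$, $N(X,Y)\le M\epsilon^2$ and $\epsilon^3\le\psi(1-\rho)\le2e^{R_p}\epsilon^3$. So the lower bound in \eqref{eq:SG} is eventually zero, and the upper bound tends to infinity. On the other hand, $I_x=I(\theta;\tX)+\frac12\log(1+\epsilon)\to\log M$, and $I_y$ and $I_{xy}$ have the same limit. Hence $R_c(R_p)$ stays within two bits of
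\[
L\to\big(\log M-\tfrac12R_p-\tfrac12\log2\big)^+,
\]
which is finite and can be made arbitrarily large.

\appendices
\section{Proof of Lemmas \ref{lem:half}--\ref{lem:W}}\label{app:lem}
Throughout the appendices we use Gibbs' inequality, $h(V)\le-\E\log g(V)+\log\int g$ for $g\ge0$, and the Donsker--Varadhan inequality, $\E_\mu\phi\le D(\mu\|\mu')+\log\E_{\mu'}e^\phi$.

\subsection{Lemma \ref{lem:half}}
Let $(\hat X,\hat Y)$ meet the distortions, and take the noises independent of $(X,Y,\hat X,\hat Y)$. Then
\begin{align*}
I_{xy}&\le I(X,Y;\hat X,\hat Y)+I(X,Y;\tX,\tY|\hat X,\hat Y)\\
&\le I(X,Y;\hat X,\hat Y)+[h(\tX-\hat X)-h(G_x)]\\
&\qquad+[h(\tY-\hat Y)-h(G_y)].
\end{align*}
Since $\E(\tX-\hat X)^2\le2\Delta_x$, the first bracket is at most $\frac12\log2$, and so is the second. The same argument for one component gives the marginal bounds.

\subsection{Lemma \ref{lem:coord}}
Fix $a$ and let $F$ be the distribution function of $q_a$. Let $w_+$ be the supremum of those ratios $q_{a'}/q_a$ that are nondecreasing, and $w_-$ the supremum of those that are nonincreasing. Both collections contain the constant $1$. Thus $w_+\ge1$ is nondecreasing, $w_-\ge1$ is nonincreasing, and
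\[
\sigma=q_a\max\{w_+,w_-\}.
\]
A nondecreasing ratio $r$ satisfies
\[
1\ge\int_y^\infty r\,q_a\ge r(y)(1-F(y)),
\]
so $w_+\le1/(1-F)$. Symmetrically, $w_-\le1/F$. Therefore
\begin{equation}\label{eq:env}
q_a\le\sigma\le\frac{q_a}{\min\{F,1-F\}} .
\end{equation}
Hence $s$ is finite, strictly increasing and locally bi-Lipschitz. The image density is
\[
f_a(s(y))=1/\max\{w_+(y),w_-(y)\}
\]
on the range of $s$, and zero elsewhere. It is at most one. For $t>0$, the set $\{f_a>t\}$ is the image under $s$ of $\{w_+<1/t\}\cap\{w_-<1/t\}$, which is an interval. This proves the first claim.

Let $m_a=s(F^{-1}(1/2))$. Integrating \eqref{eq:env} from the median gives
\[
|s(y)-m_a|\le-\log\big(2\min\{F(y),1-F(y)\}\big).
\]
Under $q_a$, the argument of the logarithm is uniform on $(0,1)$. This proves the second claim.

\subsection{Lemma \ref{lem:W}}
For almost every $a$, the function $q(a,\cdot)$ is integrable; let $q_a$ be its normalization. Since $q\in\mathcal T$, this family satisfies the hypothesis of Lemma~\ref{lem:coord}. Define
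\[
V=s(B),\qquad W=V+U,
\]
where $U$ is uniform on $[-\frac12,\frac12]$ and independent of $(A,B)$. Put $D_a=D(p(\cdot|a)\|q_a)$. The chain rule gives $\E D_A\le D$.

Fix $a$ with $D_a<\infty$, and let $\E_a$ and $h_a$ denote expectation and entropy given $A=a$. As $s$ is injective, the conditional law of $V$ has divergence $D_a$ from $f_a$. By the tail bound of Lemma~\ref{lem:coord}, $\int e^{|v-m_a|/3}f_a(v)\,dv\le\frac32$. The Donsker--Varadhan inequality then gives
\[
\tfrac13\E_a|V-m_a|\le D_a+\log\tfrac32 .
\]
Apply Gibbs' inequality with the density $\frac13e^{-2|w-m_a|/3}$. Since $\E|U|=\frac14$,
\begin{align}
h_a(W)&\le\log3+\tfrac23\big(\E_a|V-m_a|+\tfrac14\big)\nonumber\\
&\le2D_a+\log\tfrac{27}4+\tfrac16\le2D_a+\log8,\label{eq:hW}
\end{align}
where the last step uses $e^{1/6}<32/27$. Because $h(U)=0$, we have $I(B;W|A=a)=h_a(W)$. Averaging \eqref{eq:hW} proves the second inequality of the lemma.

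For the first inequality, note that
\begin{equation}\label{eq:hV}
h_a(V)=-D_a-\E_a\log f_a(V).
\end{equation}
This is at least $-D_a$ because $f_a\le1$, and it is at most $h_a(W)$. So all terms in \eqref{eq:hV} are finite. Let
\[
f_a^+(w)=\sup_{|u|\le1/2}f_a(w-u).
\]
By Lemma~\ref{lem:coord}, the set $\{f_a^+>t\}$ is empty for $t\ge1$. For $0<t<1$, it is an interval whose length exceeds that of $\{f_a>t\}$ by at most one. Integrating over $t$ gives $\int f_a^+\le2$. Since $f_a^+(W)\ge f_a(V)$, Gibbs' inequality and \eqref{eq:hV} give
\[
h_a(W)\le\log2-\E_a\log f_a(V)=\log2+h_a(V)+D_a .
\]
Thus $h_a(V|W)=h_a(V)+h(U)-h_a(W)\ge-D_a-\log2$. Given $W$, the variable $V$ lies in an interval of length one, so $h(V|W)\le0$. Consequently
\[
I(A;B|W)=h(V|W)-h(V|W,A)\le D+\log2 .
\]

\section{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lb}
Inclusion \eqref{eq:outer} follows from \eqref{eq:cut} and Lemma~\ref{lem:half}. For equal distortions, the definition of $L$ can be rewritten as
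\begin{align}
L=\max\big\{0,\ &I_{xy}-\log2-R_p,\nonumber\\
&\tfrac12(I_x+I_y-\log2-R_p)\big\}.\label{eq:L}
\end{align}
Take a triple in $\mathcal R$ with $R_x+R_y\le R_p$. The third constraint of \eqref{eq:outer} bounds $R_c$ from below by the second entry of \eqref{eq:L}. The sum of the first two constraints bounds it by the third entry.

\section{Proof of Theorem \ref{thm:main}: Upper Bound}\label{app:ub}
\subsection{Rerouting}
To a triple associate the sums
\[
\Sigma_x=R_c+R_x,\quad\Sigma_y=R_c+R_y,\quad\Sigma=R_c+R_x+R_y .
\]
Suppose that the triple is in $\mathcal R$. We claim that any nonnegative triple $(R'_c,R'_x,R'_y)$ whose three sums are at least as large is also in $\mathcal R$. If $R'_c\le R_c$, send the excess $R_c-R'_c$ of the common message over both private links. It fits by the conditions on $\Sigma_x$ and $\Sigma_y$. If $R'_c>R_c$, the three conditions give
\[
(R_x-R'_x)^++(R_y-R'_y)^+\le R'_c-R_c,
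\]
so the excess private bits fit on the common link. It therefore suffices to find one achievable triple with small sums.

\subsection{One good triple}
Fix $q\in\mathcal T$ with $D=D(p_{\tX,\tY}\|q)<\infty$. Apply Lemma~\ref{lem:W} to $(A,B)=(\tX,\tY)$, generating $W$ from $\tY$ alone. Then $\tX-X-Y-\tY-W$ is a Markov chain. The reconstructions $\tX$ and $\tY$ meet the distortions, so $\mathcal R$ contains the triple
\begin{align*}
R_c&=I(X,Y;W)=I(Y;W),\\
R_x&=I(X;\tX|W)=I_x-I(\tX;W),\\
R_y&=I(Y;\tY|W)=I_y-I(Y;W).
\end{align*}
By the Markov chain and Lemma~\ref{lem:W}, its sums satisfy $\Sigma_y=I_y$ and
\begin{align*}
\Sigma_x&=I_x+I(Y;W|\tX)\\
&\le I_x+I(\tY;W|\tX)\le I_x+2D+\log8,\\
\Sigma&=I_{xy}+I(\tX;\tY)-I(\tX;W)\\
&=I_{xy}+I(\tX;\tY|W)\le I_{xy}+D+\log2 .
\end{align*}
The class $\mathcal T$ is invariant under exchange of the coordinates. We may thus repeat the construction with the two sources exchanged. The midpoint of the two triples lies in $\mathcal R$ and satisfies
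\begin{gather}
\Sigma_x\le I_x+D+\tfrac32\log2,\quad \Sigma_y\le I_y+D+\tfrac32\log2,\nonumber\\
\Sigma\le I_{xy}+D+\log2 .\label{eq:mid}
\end{gather}
Rerouting gives \eqref{eq:inner} with $D$ in place of $\kappa$. Since $\mathcal R$ is closed, we may let $D$ tend to $\kappa$.

\subsection{The trade-off}
Put $r=L+D+\log4$. By \eqref{eq:L} and \eqref{eq:mid}, the sums of the midpoint satisfy
\[
r+R_p\ge\Sigma\ge\max\{\Sigma_x,\Sigma_y\},\qquad 2r+R_p\ge\Sigma_x+\Sigma_y .
\]
Hence $(\Sigma_x-r)^++(\Sigma_y-r)^+\le R_p$. Split $R_p=R'_x+R'_y$ with $R'_x\ge(\Sigma_x-r)^+$ and $R'_y\ge(\Sigma_y-r)^+$. Rerouting shows that $(r,R'_x,R'_y)\in\mathcal R$. Letting $D$ tend to $\kappa$ proves \eqref{eq:main}.

\subsection{Mixtures}
For Remark~\ref{rem:mix}, let $J$ be the index of the mixture component. Run the construction conditionally on $J$, with $D=0$, and use $(J,W)$ as the auxiliary variable. The common rate acquires the extra term $I(X,Y;J)\le\log k$. The quantities $I_x,I_y,I_{xy}$ are replaced by their versions conditioned on $J$. These are no larger, because the noises are independent of $(J,X,Y)$. So \eqref{eq:mid} holds with $\log k$ in place of $D$, and the rest is unchanged.

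\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
We use the standard inner-product source. Let $p$ be prime and $n\ge1$. Let the pair $X=(a,u)$, $Y=(b,v)$ of elements of $\mathbb F_p^n\times\mathbb F_p$ be uniform subject to $u+v=\langle a,b\rangle$. Label the letters by distinct real numbers. The marginals are uniform, and $I(X;Y)=\log p$.

With respect to uniform probability measures, let $K$ be the operator with kernel $p\,\mathbf 1\{u+v=\langle a,b\rangle\}$, and let $E$ have kernel $1$. By counting, $(K-E)(K-E)^*=KK^*-E$ has kernel
\[
\mathbf 1\{a=a'\}\big(p\,\mathbf 1\{u=u'\}-1\big).
\]
This operator is $p^{-n}$ times an orthogonal projection, so $\|K-E\|_{2\to2}=p^{-n/2}$. Also $\|K-E\|_{1\to\infty}\le p$. Put $\nu=\frac{n+1}{n+2}$. Riesz--Thorin interpolation, with weight $\frac2{n+2}$ on the first estimate, gives $\|K-E\|_{1/\nu\to1/(1-\nu)}\le1$. Hence, for $f,g\ge0$,
\[
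\E[f(X)g(Y)]\le2\|f\|_{1/\nu}\|g\|_{1/\nu}.
\]
Given any $W$, take $f=(dP_{X|w}/dP_X)^\nu$ and $g=(dP_{Y|w}/dP_Y)^\nu$, both of norm one. Apply the Donsker--Varadhan inequality to $\log(fg)$ and average over $w$ to get
\begin{equation}\label{eq:hc}
I(X,Y;W)\ge\nu\big(I(X;W)+I(Y;W)\big)-\log2 .
\end{equation}

Let $I_0=I(\tX;\tY)$ and $R_p=I_x+I_y-2I_0$. As $\Delta\to0$, we have $I_0\to\log p$ and $R_p\to2n\log p>0$. By \eqref{eq:L} and \eqref{eq:kb}, $L\le I_0$ and $\kappa\le I_0$. The chain rule and Lemma~\ref{lem:half} give
\[
I(X;W)+R_{X|W}(\Delta)\ge R_X(\Delta)\ge I_x-\tfrac12\log2,
\]
and likewise for $Y$. So every $W$ feasible in \eqref{eq:Rc} has $I(X;W)+I(Y;W)\ge2I_0-\log2$. By \eqref{eq:hc}, $R_c(R_p)\ge2\nu I_0-\log4$.

A bound with constants $c,c'$ would therefore force
\[
(2\nu-1-c)\log p\le c'+\log4 .
\]
This fails if we choose $n$ with $2\nu-1>c$ and then take $p$ large.

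\section{Proof of Theorem \ref{thm:young}}\label{app:young}
\subsection{Lower bound}
The sharp Young inequality \cite{Bec,BL} implies that, for probability densities $f,g,k$ on $\mathbb R$ and $\frac12<\nu\le1$,
\begin{gather*}
\iint f(x)^\nu g(y)^\nu k(x-y)^{2-2\nu}\,dx\,dy\le C_\nu,\\
C_\nu^2=\frac{(2\nu-1)^{2\nu-1}}{\nu^{2\nu}\,2^{2-2\nu}} .
\end{gather*}
We pass to its entropic form as in \cite{CC}. Let $W$ be feasible in \eqref{eq:Rc} with $I(X,Y;W)<\infty$, so that all entropies below are finite. Let $f$ and $g$ be the densities of $X$ and $Y$ given $W=w$, and let $k$ be the unconditional density of $X-Y$. Gibbs' inequality, averaged over $w$, gives
\begin{align*}
h(X,Y|W)\le{}&\nu h(X|W)+\nu h(Y|W)\\
&+(2-2\nu)h(X-Y)+\log C_\nu .
\end{align*}
By \eqref{eq:cond}, $N(X|W)N(Y|W)\le\delta^2$. Also $N(X-Y)=2\tau$. Therefore
\[
N^2(X,Y)e^{-2I(X,Y;W)}\le\Big(\frac\delta\nu\Big)^{2\nu}\tau^{2-2\nu}(2\nu-1)^{2\nu-1}.
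\]
Take $\nu=1$ if $\delta\le\tau$, and $\nu=\delta/(2\delta-\tau)$ otherwise. In both cases the right side equals $\psi(\tau)$.

\subsection{Upper bound}
We use a Gaussian test channel, as in \cite{SG}, but keep its exact rate. Since $\delta\le1$, we have $k_1\le1+\rho$, so $W_G$ is well defined. The variables $S$ and $T$ are uncorrelated, with variances $1+\rho$ and $1-\rho$. Their best linear estimates from $W_G$ have uncorrelated errors of variances $k_1$ and $k_2$. Thus $X$ and $Y$ are each estimated with mean-squared error $(k_1+k_2)/2=\delta$, and $W_G$ is feasible by \eqref{eq:cond}. Its covariance is diagonal, with entries $(1+\rho)/k_1$ and $(1-\rho)/k_2$. Hence
\[
I(X,Y;W_G)=h(W_G)-\log(2\pi e)=\frac12\log\frac{1-\rho^2}{k_1k_2}-\eta,
\]
and $k_1k_2=\psi(1-\rho)$.

\section{Proof of Corollary \ref{cor:convex}}\label{app:convex}
The mean $\E d_x(G_x)=-\frac{d}{d\lambda}\log\int e^{-\lambda d_x}$ is continuous in $\lambda>0$. It is at most $1/\lambda$, because $d_x(t)\le t\,d_x'(t)$. It is unbounded as $\lambda\to0$, because the integral diverges there. So the required $\lambda$ exists, and $G_x$ maximizes entropy subject to $\E d_x\le\Delta_x$.

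By convexity, $\E d_x(\tX/2)<\infty$, so $I_x$ is finite, and likewise $I_y$. Beyond this, the proofs of \eqref{eq:kb} and \eqref{eq:inner} use only that the noises meet the distortions and have positive, even, log-concave densities. They therefore apply unchanged.

If $\hat X$ meets the distortion, convexity gives $\E d_x((\tX-\hat X)/2)\le\Delta_x$. Hence $h(\tX-\hat X)\le h(G_x)+\log2$. Each bracket in the proof of Lemma~\ref{lem:half} is now at most $\log2$, and \eqref{eq:cut} gives the outer bound.

\section{Proof of Theorem \ref{thm:wyner}}\label{app:wyner}
\subsection{Common information}
Apply Lemma~\ref{lem:coord} to the conditional densities of $Y$ given $X=x$, and put $V=s(Y)$. Since $\E|V-m_X|\le1$, we have $h(V|X)\le\log(2e)$.

Given $(X,V)$, draw $\Gamma$ uniformly from $(0,f_X(V))$. Given $X$, the pair $(V,\Gamma)$ is then uniform under the graph of $f_X$. Given $(X,\Gamma)$, the variable $V$ is uniform on the interval $\Lambda=\{f_X>\Gamma\}$.

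Let $\xi$ be uniform on $[0,1)$ and independent of everything else. For $k\ge0$, the cells of level $k$ are $\xi+2^{-k}[j,j+1)$ with $j\in\mathbb Z$. Let $K$ be the least level at which the cell containing $V$ lies inside $\Lambda$.

The part of $\Lambda$ not covered by whole cells of level $k$ lies in two end pieces. Averaged over $\xi$, each has length at most $2^{-k-1}$. Integrating over the values of $\Gamma$, which lie in $(0,1)$, gives $\Pr[K>k]\le2^{-k}$. Thus $\E K\le2$, and comparison with the geometric law of mean two gives $H(K)\le\log\frac{27}4$.

Let $W$ consist of $\xi$ and the cell of level $K$ containing $V$. Given $(X,\Gamma,\xi)$, the maximal cells inside $\Lambda$ are disjoint, and $W$ records which of them contains $V$. So given $(X,\Gamma,W)$, the variable $V$ is uniform on that cell. It follows that $X-W-Y$ is a Markov chain and that
\[
I(Y;W|X)=h(V|X)+\E K\log2\le\log(8e).
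\]
Next, $W$ is a function of $(\xi,Y,K)$, and $\xi$ is independent of $(X,Y)$. Hence $I(X;W|Y)\le H(K)$. By the Markov chain,
\begin{align*}
r:=I(X,Y;W)&=I(X;Y)+I(X;W|Y)\\
&\qquad+I(Y;W|X)\\
&\le I(X;Y)+\log(54e).
\end{align*}

\subsection{Small distortion}
Keep this $W$, which does not depend on $\Delta$, and take the noises independent of $(X,Y,W)$. The triple $(r,I(X;\tX|W),I(Y;\tY|W))$ is in $\mathcal R$. By conditional independence, its total rate is
\[
r+I(X,Y;\tX,\tY|W)=I_{xy}+r-I(\tX,\tY;W).
\]
Let $\Delta\to0$. Data processing and lower semicontinuity of divergence give $I(\tX,\tY;W)\to r$. Applied to the divergence from the Gaussian law with matching moments, they also give $h(\tX,\tY)\to h(X,Y)$, as in \cite{LZ}. So the total rate is $\log(N(X,Y)/\Delta)+o(1)$. Moving any private bits in excess of $R_p$ to the common link yields
\[
R_c(R_p)\le\max\big\{r,\ \log(N(X,Y)/\delta)+o(1)\big\}.
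\]
Since $h(X,Y)-I(X;Y)=h(X|Y)+h(Y|X)$, the condition on $\delta$ says that
\[
\log(N(X,Y)/\delta)\ge I(X;Y)+\log(54e)\ge r .
\]
This proves the upper half of \eqref{eq:hr}. Conversely, by \eqref{eq:cond}, every feasible $W'$ has $h(X,Y|W')\le h(X|W')+h(Y|W')\le\log(2\pi e\delta)$. Hence $R_c(R_p)\ge\log(N(X,Y)/\delta)$.

\begin{thebibliography}{99}
\bibitem{GW} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, pp.~1681--1721, 1974.
\bibitem{XLC} G.~Xu, W.~Liu, and B.~Chen, ``A lossy source coding interpretation of Wyner's common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~754--768, 2016.
\bibitem{VAR} K.~B. Viswanatha, E.~Akyol, and K.~Rose, ``The lossy common information of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~3238--3253, 2014.
\bibitem{SGgauss} E.~Sula and M.~Gastpar, ``The Gray-Wyner network and Wyner's common information for Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
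\bibitem{Yu} L.~Yu, ``Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{SG} E.~Sula and M.~Gastpar, ``Shannon bounds on lossy Gray-Wyner networks,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~1414--1419; arXiv:2202.01260.
\bibitem{GS} M.~Gastpar and E.~Sula, ``Shannon bounds for quadratic rate-distortion problems,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024; arXiv:2409.14822.
\bibitem{Ziv} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{ZF} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{LB} L.~Lastras and T.~Berger, ``All sources are nearly successively refinable,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Distributed simulation of continuous random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1601.05875.
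\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.
\bibitem{Sht} Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
\bibitem{PP} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information: Further results,'' in \emph{Proc. IEEE ISIT}, 2011; arXiv:1105.6163.
\bibitem{Bec} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, 1975.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol.~20, 1976.
\bibitem{CC} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\bibitem{LZ} T.~Linder and R.~Zamir, ``On the asymptotic tightness of the Shannon lower bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
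\end{thebibliography}
\end{document}
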